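# The Price of Frugality in Bayesian Networks with Random Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Frugal approaches to Bayesian abduction marginalize over a few intermediate variables and give arbitrary values to the others. They rest on the hypothesis that most variables are irrelevant to a given query. We prove this hypothesis for networks on any graph of bounded in-degree, with bounded cardinality, whose probability tables are independently random, noisy, and on average independent of the parent values. This covers uniformly random parameters, as well as arbitrary tables with entries bounded away from zero whose output values are randomly relabeled.

Let $m$ be the number of explanation and evidence variables. For any evidence fixed in advance, it suffices to marginalize over $\mathrm{poly}(m/\epsilon)$ variables and clamp the rest. With probability $1-\epsilon$, this reproduces the posterior within $\epsilon$ and the probability of the evidence within *relative* error $\epsilon$, whatever the size and treewidth of the network. With a budget of $N\ge\mathrm{poly}(m)$ tables, the explanation found falls short of the MAP explanation by $O(|\mathbf H|/\log N)$ in expected log-probability, where $\mathbf H$ is the explanation set. This rate is optimal. For suitable constant in-degree and noise, no algorithm that reads $N$ tables improves on it by more than a constant factor on relabeled networks, provided $|\mathbf H|$ is at least a constant times $\log N\log\log N$.

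*Keywords:* Bayesian Abduction, Most Frugal Explanation, Relevance, Random Networks, Hypercontractivity

## 1. Introduction

Finding the most probable explanation of a set of observations (the MAP problem) requires a summation over all variables that are neither observed nor to be explained. The problem is $\mathsf{NP}^{\mathsf{PP}}$-complete, and hard to approximate even on polytrees [17]. An approximation scheme exists when both treewidth and cardinality are bounded [5].

Kwisthout [10] proposed a different way out, the Most Frugal Explanation (MFE). One sums over a few relevant intermediate variables and samples the others, possibly just once. His tractability result assumes, among other things, that few variables are relevant and that most samples agree on the answer. That the answer 'tracks truth' was supported by simulations on random networks of forty variables. Two questions remain. Does the number of relevant variables stay small as the network grows? And how much is lost by ignoring the other variables?

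Exact pruning by conditional independence [8, 11] does not settle this, as it may remove nothing. Approximate locality is known when the dependences are weak relative to the degrees in the graph [7, 9, 18]. It fails without such a restriction, because noisy networks can correct errors and carry information over long distances [12, 16, 20].

The closest positive results concern circuits. Noisy reversible circuits forget their input after logarithmic depth [1]. For noisy random quantum circuits, Mele et al. [13] prove this for expectation values, and [21] studies the same question in total variation. These are additive statements about unconditioned outputs. Abduction conditions on prescribed evidence, whose probability may be exponentially small, and then maximizes over exponentially many hypotheses. It therefore needs relative errors and strong tail bounds.

We answer both questions for networks with an arbitrary graph and random parameters, in the sense of Section 2.2. The dependences may be strong, since any constant amount of noise suffices. Let $\mathbf H$ be the explanation set, $\mathbf E$ the evidence set, and $m=|\mathbf H|+|\mathbf E|$. For bounded in-degree and cardinality we establish the following.

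1. *Few variables are relevant.* For any fixed evidence, the ancestors within distance $O(\log(m/\epsilon))$ of $\mathbf H\cup\mathbf E$ determine the posterior within $\epsilon$, with probability $1-\epsilon$. There are $\mathrm{poly}(m/\epsilon)$ of them, and they can be read off from the graph.

2. *Frugal explanations track truth.* Marginalizing up to distance $r\ge C\log m$ loses $O(|\mathbf H|/r)$ in expected log-probability, however flat the posterior is. If the evidence is chosen by an adversary who knows all parameters, the expected loss is $O(m/r)$ for every $r$.

3. *This trade-off is optimal.* For a suitable constant in-degree and noise level, and $|\mathbf H|\ge Cr\log r$, there are randomly relabeled networks on which every algorithm that reads at most a small constant times $2^r$ tables loses $\Omega(|\mathbf H|/r)$.

Irrelevant variables are *clamped* in these results, rather than conditioned on as in [10]. Section 2.1 explains the reason and says when the two coincide.

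Our proofs combine forward and reverse hypercontractivity [2, 4, 14]. Hypercontractivity has been applied along the layers of noisy circuits before [15]. The new ingredient is a scale-free potential, built from a positive and a negative moment, that contracts at each layer while the orders of the moments increase.

Section 2 introduces frugal explanations, the random model, and the inequalities that we need. In Section 3 we prove that relevance decays with distance. Section 4 derives the consequences for abduction and the matching lower bound, and Section 5 concludes.

## 2. Preliminaries

In this section we fix our notation, define random networks, and state two norm inequalities.

### 2.1. Bayesian networks and frugal explanations

A Bayesian network $\mathcal B$ consists of a directed acyclic graph on a finite set of discrete variables and a table $T_V$ for each variable $V$. Each *row* of $T_V$ is a distribution of $V$ given one assignment to its parents. The product of the tables is the joint distribution $\Pr$. Hence the probability of any event is linear in each table.

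The variables are partitioned into explanation variables $\mathbf H$, evidence variables $\mathbf E$ with value $\mathbf e$, and intermediate variables $\mathbf I$. We call $\mathbf H\cup\mathbf E$ the *query* and denote its size by $m$. The set of joint value assignments to $\mathbf H$ is $\Omega(\mathbf H)$. A MAP explanation $\mathbf h^*$ maximizes $\Pr(\mathbf h\mid\mathbf e)$, and we put
$$\mathrm{loss}(\mathbf h)=\ln\frac{\Pr(\mathbf h^*\mid\mathbf e)}{\Pr(\mathbf h\mid\mathbf e)}.$$
This is the ratio measure of [10] on a logarithmic scale.

Split $\mathbf I$ into relevant variables $\mathbf I^+$ and irrelevant variables $\mathbf I^-$. To *clamp* $\mathbf I^-$ to an assignment $\mathbf i$ is to replace the tables of these variables by point masses on their assigned values. The *frugal explanation for* $\mathbf i$ is the MAP explanation of the clamped network. The *most frugal explanation* is the one obtained for the largest number of assignments $\mathbf i$. The *decisiveness* is the probability that two uniformly random assignments give the same explanation.

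In [10] one maximizes $\Pr(\mathbf h,\mathbf i,\mathbf e)$ instead. If no variable in $\mathbf I^-$ has a parent outside $\mathbf I^-$, the two objectives differ only by the factor $\Pr(\mathbf i)$. Otherwise, conditioning treats the sampled values as observations.

**Example 1.** Let $\Pr(H=1)=2/3$, with no evidence. Give $H$ many binary children, each equal to $1$ with probability $0.5$ if $H=0$ and with probability $0.9$ if $H=1$. The children have no bearing on the MAP explanation $H=1$, and clamping them changes nothing. Conditioning on them, however, yields $H=0$ for almost all assignments, by the law of large numbers.

### 2.2. Random networks

We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the parameters. Fix constants $c\ge2$, $\alpha>0$ and $L\ge1$. Unless stated otherwise, the constants in our upper bounds depend on these three only.

**Definition 2.** A *seed* is a random probability vector $W$ on a finite set with the following properties. Its mean $\pi$ has all entries at least $1/c$, and its *noise level* $\eta=\min_yW(y)/\pi(y)$ satisfies $\mathbb E\,\eta^{-\alpha}\le L$.

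**Definition 3.** A variable is *randomized* if its table has the form
$$T=\sum_{y_1,\dots,y_t}W_1(y_1)\cdots W_t(y_t)\,T^{y_1,\dots,y_t},$$
with seeds $W_1,\dots,W_t$ and fixed tables $T^{y_1,\dots,y_t}$, and all rows of $\mathbb E\,T$ equal one distribution with entries at least $1/c$. In a *random network* some variables are randomized, each with its own seeds, and all seeds are independent. The other variables have arbitrary fixed tables. The network is *fully random* if every variable is randomized.

**Example 4 (Random rows).** Let all variables have at most $c$ values, and draw all rows independently and uniformly from the simplex. Each row is a seed with $\alpha=1/2$ and $L=2c^2$, because each entry has density at most $c$. The fixed tables are the deterministic ones. In this model, probability is volume in the parameter space. Fixed Dirichlet distributions and normalized vectors of independent uniform numbers qualify as well.

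**Example 5 (Random relabeling).** Fix $0<\eta<1$. Take *any* network with cardinalities at most $c$ in which every entry of $T_V$ is at least $\eta/|\Omega(V)|$. For each table, shift the output values cyclically by an independent uniform amount $\sigma$, the same for all rows. For a binary variable, one coin decides whether its table is negated.

The result is fully random. Write the original table as $(1-\eta)T'+\eta\cdot\text{uniform}$, let $T^y$ be $T'$ shifted by $y$, and use the single seed $W=(1-\eta)\mathbf 1_\sigma+\eta\cdot\text{uniform}$.

### 2.3. Hypercontractivity

Let $W$ be a finite family of independent seeds. Given $W$, let $Y$ consist of one independent sample from each seed. Unconditionally, $Y$ is distributed according to the product of the means. For a function $g\ge0$ of $Y$, define the function $Sg$ of $W$ by
$$Sg=\mathbb E[g(Y)\mid W].$$
For $t\ne0$ we write $\|X\|_t=(\mathbb EX^t)^{1/t}$. For negative $t$ this is zero if the moment is infinite.

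**Lemma 6.** *There are constants $\kappa\in(1/2,1)$ and $s\in(0,1)$, independent of the number of seeds, such that for all $g\ge0$,*
$$\|Sg\|_2\le\|g\|_{2\kappa}\qquad\text{and}\qquad\|Sg\|_{-s}\ge\|g\|_s .$$

Inequalities of this kind are classical [2, 4, 14]. The Appendix contains a proof under our assumptions.

## 3. Relevance in Random Networks

A set of variables can matter jointly even if none of them matters much individually. We therefore bound the effect of changing *all* distant tables at once. This section needs no bound on the degrees in the graph.

**Definition 7.** The *distance* $d(V)$ is the least number of randomized variables, not counting $V$ itself, on a directed path from $V$ to the query. It is $0$ for query variables and $\infty$ if there is no such path. *Layer* $j$ consists of the randomized variables at distance $j$.

In a fully random network, this is the ordinary directed distance.

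Let $r\ge1$. Let $\mathcal B'$, with distribution $\Pr'$, be obtained from a random network $\mathcal B$ by replacing any of the tables at distance at least $r$. The replacements are arbitrary, but independent of the seeds at distance less than $r$. Put
$$\Delta=\frac{\sum_{\mathbf h}|\Pr(\mathbf h,\mathbf e)-\Pr'(\mathbf h,\mathbf e)|}{\Pr(\mathbf e)+\Pr'(\mathbf e)}\in[0,1].$$

**Theorem 8.** *There are constants $C,\lambda>0$ such that the following holds for every random network, every query, and every $r\ge1$.*

*(a) If $\mathbb E\Pr(\mathbf e)>0$ and $M=\ln\big(|\Omega(\mathbf H)|/\mathbb E\Pr(\mathbf e)\big)$, then*
$$\mathbb E\,\Delta^2\le CMe^{-\lambda r}.$$

*(b) If $\mathbf q$ is an assignment to the query with $\mathbb E\Pr(\mathbf q)>0$, and $M=\ln(1/\mathbb E\Pr(\mathbf q))$, then*
$$\mathbb E\exp\left(\lambda r\left|\ln\frac{\Pr(\mathbf q)}{\Pr'(\mathbf q)}\right|\right)\le2\exp\big(2Me^{-\lambda r}\big).$$

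If the query variables are randomized, then $M\le m\ln c$ in both parts. Indeed, $\mathbb E\Pr$ is the distribution of the network of mean tables, in which these variables are independent and take each value with probability at least $1/c$.

### 3.1. Layers

We condition on the tables at distance at least $r$ in both networks. For $0\le j<r$, let $W_j$ be the family of seeds of layer $j$, with samples $Y_j$ and operator $S_j$. Let $Z$ be an independent fair coin.

For $0\le j\le r$, let $P^j_{\mathbf h}$ be the probability of $(\mathbf h,\mathbf e)$ in the following hybrid network.

- Layers $0,\dots,j-1$ have their actual tables.
- Layers $j,\dots,r-1$ have the fixed tables $T^{y_1,\dots,y_t}$ selected by their samples.
- The tables at distance at least $r$ are those of $\mathcal B$ or those of $\mathcal B'$, according to $Z$.
- All other tables are unchanged.

Thus $P^j_{\mathbf h}$ is a function of $(W_0,\dots,W_{j-1},Y_j,\dots,Y_{r-1},Z)$. By linearity in each table,
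$$P^{j+1}_{\mathbf h}=S_jP^j_{\mathbf h},$$
and $P^r_{\mathbf h}$ is either $\Pr(\mathbf h,\mathbf e)$ or $\Pr'(\mathbf h,\mathbf e)$. We write $P^j=\sum_{\mathbf h}P^j_{\mathbf h}$.

**Lemma 9.** *For $j<r$, the average of $P^j_{\mathbf h}$ over $Y_j$ does not depend on $(Y_{j+1},\dots,Y_{r-1},Z)$.*

*Proof.* Averaging replaces the tables of layer $j$ by their means. These have identical rows, so we may delete all arcs into layer $j$.

Along an arc $U\to V$ we have $d(U)\le d(V)+1$ if $V$ is randomized, and $d(U)\le d(V)$ otherwise. Every path to the query from a variable at distance greater than $j$ therefore contains a deleted arc. Such a variable is no longer an ancestor of the query, so its table does not affect the distribution of the query. □

For $j=0$, the same argument shows that our conditioning has not changed $\mathbb E\Pr(\mathbf e)$. It also shows that the average of $P^0$ over $Y_0$ is positive. Seeds have full support almost surely, so $P^j>0$ for all $j\ge1$.

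### 3.2. The effect of one layer

With $\kappa$ and $s$ from Lemma 6, define
$$K=\frac4{(1-\kappa)s},\qquad a=\frac{1-\kappa}{2K^2}.$$
The next lemma says that one layer allows us to raise the orders of two moments while lowering the powers in which they appear.

**Lemma 10.** *Let $g\ge0$ with $\mathbb Eg=1$. Let $\beta\ge2/K$, $\beta'\in[\beta,\beta+a]$, and $\xi=a/\beta$. Then*
$$\mathbb E(Sg)^{-s}\le\big(\mathbb Eg^{K\beta}\big)^{2/(K\beta)},\tag{1}$$
$$\mathbb E(Sg)^{K\beta'}\le\big(\mathbb Eg^{K\beta}\big)^{1-(K+1)\xi},\tag{2}$$
*and, if $g>0$,*
$$\mathbb E(Sg)^{-\beta'}\le\big(\mathbb Eg^{-\beta}\big)^{1-\xi}\big(\mathbb Eg^{K\beta}\big)^{\xi}.\tag{3}$$

*Proof.* Put $b=K\beta\ge2$. Note that $\mathbb Eg^b\ge1$ and $(K+1)\xi\le1/2$. Since $\mathbb E\,Sg=1$, the moment $\mathbb E(Sg)^t$ is nondecreasing in $t$ on $[1,\infty)$ and nonincreasing on $(-\infty,0]$.

Hölder's inequality between the exponents $s$ and $b$, applied to $\mathbb Eg=1$, gives $1/\mathbb Eg^s\le(\mathbb Eg^b)^{(1-s)/(b-1)}$. Lemma 6 gives $\mathbb E(Sg)^{-s}\le1/\mathbb Eg^s$. As $(1-s)/(b-1)\le2/b$, this proves (1).

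If $t\ge2$, or if $t<0$ and $g>0$, convexity yields $(Sg)^{t/(2\kappa)}\le S(g^{t/(2\kappa)})$. Squaring and applying Lemma 6, we obtain
$$\mathbb E(Sg)^{t/\kappa}\le(\mathbb Eg^t)^{1/\kappa}.\tag{4}$$

For (2), let $\zeta=1-(K+1)\xi$. Apply Hölder's inequality between the exponents $b/\kappa$ and $1$, with weights $\kappa\zeta$ and $1-\kappa\zeta$. By (4),
$$\mathbb E(Sg)^{\zeta b+1-\kappa\zeta}\le(\mathbb Eg^b)^\zeta .$$
The exponent on the left is at least $b-K(K+1)a+2K^2a\ge b+Ka\ge K\beta'$, so (2) follows.

For (3), let $s'=1/K^2\le s$. By Jensen's inequality and (1),
$$\mathbb E(Sg)^{-s'}\le(\mathbb Eg^b)^{2s'/(sb)}=(\mathbb Eg^b)^\xi .$$
Apply Hölder's inequality between the exponents $-\beta/\kappa$ and $-s'$, with weights $u=\kappa(1-\xi)$ and $1-u$. By (4),
$$\mathbb E(Sg)^{-(1-\xi)\beta-(1-u)s'}\le(\mathbb Eg^{-\beta})^{1-\xi}(\mathbb Eg^b)^{\xi(1-u)}.$$
Since $(1-\xi)\beta+(1-u)s'\ge\beta-a+2a\ge\beta'$ and $\mathbb Eg^b\ge1$, we get (3). □

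### 3.3. Decay of relevance

Call $\beta_1,\dots,\beta_r$ a *schedule* if $\beta_1=2/K$ and $0\le\beta_{j+1}-\beta_j\le a$ for all $j<r$. Let $\langle\cdot\rangle_j$ denote the average over $(Y_j,\dots,Y_{r-1},Z)$. With $b_j=K\beta_j$, define
$$A_j=\Big(\sum_{\mathbf h}\big\langle(P^j_{\mathbf h})^{b_j}\big\rangle_j^{1/b_j}\Big)^{b_j},\qquad G_j=\big\langle(P^j)^{-\beta_j}\big\rangle_j,\qquad\Psi_j=\big(A_jG_j^K\big)^{1/(K+1)}.$$
These are functions of $W_0,\dots,W_{j-1}$.

The potential $\Psi_j$ does not change when all $P^j_{\mathbf h}$ are multiplied by a common constant. This is what allows us to handle improbable evidence. If we normalize to $\langle P^j\rangle_j=1$, Jensen's inequality gives $A_j,G_j\ge1$, so $\Psi_j\ge1$.

**Lemma 11.** *For every schedule, and $M$ as in Theorem 8(a),*
$$\ln\mathbb E\Psi_r\le M\prod_{j=1}^{r-1}\Big(1-\frac a{\beta_j}\Big).$$

*Proof.* We first bound $\mathbb E\Psi_1$. Let $\mu=\mathbb E\Pr(\mathbf e)$. We have $b_1=2$ and $0\le P^1_{\mathbf h}\le1$, so the inequalities of Minkowski and Cauchy–Schwarz give
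$$\mathbb EA_1\le\Big(\sum_{\mathbf h}(\mathbb EP^1_{\mathbf h})^{1/2}\Big)^2\le|\Omega(\mathbf H)|\,\mu=e^M\mu^2 .$$
Fix $(Y_1,\dots,Y_{r-1},Z)$. By Lemma 9, the function $g=P^0/\mu$ of $Y_0$ has mean $1$. It is at most $1/\mu$. Since $\beta_1\le s$, inequality (1) gives $\mathbb E(S_0g)^{-\beta_1}\le\mathbb Eg^2\le e^M$. Hence $\mathbb EG_1\le e^M\mu^{-2/K}$, and Hölder's inequality yields $\mathbb E\Psi_1\le e^M$.

Now let $1\le j<r$ and fix $W_0,\dots,W_{j-1}$. Write $\xi=a/\beta_j$ and $\zeta=1-(K+1)\xi$, and put
$$\mu_{\mathbf h}=\langle P^j_{\mathbf h}\rangle_j,\qquad n_{\mathbf h}=\big\langle(P^j_{\mathbf h})^{b_j}\big\rangle_j^{1/b_j}.$$
Rescale so that $\sum_{\mathbf h}\mu_{\mathbf h}=1$. This affects neither $\Psi_j$ nor $\Psi_{j+1}$. Terms with $\mu_{\mathbf h}=0$ vanish identically and are omitted.

By Lemma 9, for *every* value of $(Y_{j+1},\dots,Y_{r-1},Z)$, both $P^j_{\mathbf h}/\mu_{\mathbf h}$ and $P^j$ have mean $1$ as functions of $Y_j$.

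Apply (2) to $P^j_{\mathbf h}/\mu_{\mathbf h}$, and average over the remaining variables using the concavity of $x^\zeta$. With $\gamma=\zeta b_j/b_{j+1}\in(0,1)$, this gives
$$\Big(\mathbb E_{W_j}\big\langle(P^{j+1}_{\mathbf h})^{b_{j+1}}\big\rangle_{j+1}\Big)^{1/b_{j+1}}\le\mu_{\mathbf h}^{1-\gamma}n_{\mathbf h}^\gamma .$$
By the inequalities of Minkowski and Hölder,
$$\mathbb E_{W_j}A_{j+1}\le\Big(\sum_{\mathbf h}\mu_{\mathbf h}^{1-\gamma}n_{\mathbf h}^\gamma\Big)^{b_{j+1}}\le\Big(\sum_{\mathbf h}n_{\mathbf h}\Big)^{\gamma b_{j+1}}=A_j^\zeta .$$

Next apply (3) to $P^j$, and average using Hölder's inequality. The triangle inequality gives $\langle(P^j)^{b_j}\rangle_j\le A_j$, so
$$\mathbb E_{W_j}G_{j+1}\le G_j^{1-\xi}A_j^\xi .$$

Since $\zeta+K\xi=1-\xi$, a last application of Hölder's inequality shows that
$$\mathbb E_{W_j}\Psi_{j+1}\le\big(A_j^{\zeta+K\xi}G_j^{K(1-\xi)}\big)^{1/(K+1)}=\Psi_j^{1-\xi}.$$
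By Jensen's inequality, $\mathbb E\Psi_{j+1}\le(\mathbb E\Psi_j)^{1-\xi}$. The lemma follows by induction. □

The two parts of the theorem correspond to two schedules.

*Proof of Theorem 8.* Let $\lambda=a/4$ and $\theta=1-aK/2$, so that $1/2\le\theta\le e^{-2\lambda}$.

(a) Take the constant schedule, so that $b_r=2$. Let $x_{\mathbf h}$ be half the sum, and $y_{\mathbf h}$ half the absolute difference, of $\Pr(\mathbf h,\mathbf e)$ and $\Pr'(\mathbf h,\mathbf e)$. Rescale so that $\sum x_{\mathbf h}=1$. Then $\sum y_{\mathbf h}=\Delta$ and $G_r\ge1$. The triangle inequality in the plane gives
$$A_r=\Big(\sum_{\mathbf h}\sqrt{x_{\mathbf h}^2+y_{\mathbf h}^2}\Big)^2\ge1+\Delta^2 .$$
Thus $\Delta^2\le2\ln(1+\Delta^2)\le2(K+1)\ln\Psi_r$. By Jensen's inequality and Lemma 11,
$$\mathbb E\Delta^2\le2(K+1)M\theta^{r-1}\le4(K+1)Me^{-\lambda r}.$$

(b) Treat $\mathbf q$ as the evidence, with an empty explanation set. This leaves all distances unchanged. Keep the schedule constant for $\lfloor(r-1)/2\rfloor$ steps, and increase it by $a$ at each remaining step. Then $\beta_r\ge ar/2$, and Lemma 11 gives
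$$\ln\mathbb E\Psi_r\le M\theta^{(r-2)/2}\le2Me^{-\lambda r}.$$
Let $p_+$ be the larger and $p_-$ the smaller of $\Pr(\mathbf q)$ and $\Pr'(\mathbf q)$. Then $A_r\ge p_+^{K\beta_r}/2$ and $G_r\ge p_-^{-\beta_r}/2$, so
$$2\Psi_r\ge(p_+/p_-)^{K\beta_r/(K+1)}\ge(p_+/p_-)^{\lambda r}.$$
Taking expectations completes the proof. □

### 3.4. Discussion

Theorem 8 uses randomness only in $r$ layers around the query. The rest of the network may be arbitrary, and the variables between the layers may perform any fixed computation, including error correction.

Some noise is necessary: along a chain of noiseless copies with random negations, the first variable determines the last. Noise alone is not sufficient either, as reliable memories show [12, 20].

## 4. Frugal Explanations

In this section the networks are fully random, the in-degree is at most a constant $k\ge2$, and $\mathbf H$ is nonempty. We study the following single-sample algorithm. The assignment $\mathbf i$ may be fixed or sampled, as long as it is independent of the tables.

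---

**Algorithm 1** Compute a frugal explanation of radius $r$

1. Search backwards from $\mathbf H\cup\mathbf E$, and let $\mathbf I^+$ be the set of intermediate variables at distance less than $r$.
2. Clamp $\mathbf I^-=\mathbf I\setminus\mathbf I^+$ to $\mathbf i$, obtaining $\Pr'$.
3. Return $\hat{\mathbf h}=\mathrm{argmax}_{\mathbf h}\Pr'(\mathbf h,\mathbf e)$.

---

Only the tables at distance less than $r$ and the clamped values at distance $r$ are used. The algorithm thus reads at most $mk^r$ tables.

### 4.1. Tracking truth

**Theorem 12.** *There is a constant $C_1$ such that Algorithm 1 has the following properties.*

*(a) Fix $\mathbf e$ and $\epsilon,\delta\in(0,1/2)$, and let $r\ge C_1\ln(m/(\epsilon\delta))$. With probability at least $1-\delta$,*
$$\sum_{\mathbf h}|\Pr(\mathbf h\mid\mathbf e)-\Pr{}'(\mathbf h\mid\mathbf e)|\le\epsilon,\qquad\Big|\frac{\Pr'(\mathbf e)}{\Pr(\mathbf e)}-1\Big|\le\epsilon,$$
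*and $\Pr(\hat{\mathbf h}\mid\mathbf e)\ge\Pr(\mathbf h^*\mid\mathbf e)-\epsilon$.*

*(b) For fixed $\mathbf e$ and every $r\ge1$, we have $\mathbb E\,\mathrm{loss}(\hat{\mathbf h})\le C_1(|\mathbf H|+me^{-\lambda r})/r$.*

*(c) For every $r\ge1$, we have $\mathbb E\max_{\mathbf e}\mathrm{loss}(\hat{\mathbf h})\le C_1m/r$.*

*Proof.* (a) By Theorem 8(a) and Markov's inequality, $\Delta\le\epsilon/4$ with probability at least $1-\delta$. The triangle inequality gives
$$\sum_{\mathbf h}|\Pr(\mathbf h\mid\mathbf e)-\Pr{}'(\mathbf h\mid\mathbf e)|\le\frac{2\sum_{\mathbf h}|\Pr(\mathbf h,\mathbf e)-\Pr'(\mathbf h,\mathbf e)|}{\max\{\Pr(\mathbf e),\Pr'(\mathbf e)\}}\le4\Delta .$$
The second claim follows from $|\Pr(\mathbf e)-\Pr'(\mathbf e)|\le\Delta(\Pr(\mathbf e)+\Pr'(\mathbf e))$. The third follows from the first, as $\Pr'(\hat{\mathbf h}\mid\mathbf e)\ge\Pr'(\mathbf h^*\mid\mathbf e)$.

(b, c) For a fixed set $\mathcal Q$ of assignments to the query, let $X=\max_{\mathbf q\in\mathcal Q}|\ln(\Pr(\mathbf q)/\Pr'(\mathbf q))|$. Summing Theorem 8(b) over $\mathcal Q$ and applying Jensen's inequality, we get
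$$\lambda r\,\mathbb EX\le\ln\mathbb Ee^{\lambda rX}\le\ln(2|\mathcal Q|)+2m(\ln c)e^{-\lambda r}.$$
If $\mathcal Q$ contains $(\mathbf h,\mathbf e)$ for all $\mathbf h$, the loss for $\mathbf e$ is at most $2X$. For (b), take exactly these assignments, of which there are at most $c^{|\mathbf H|}$. For (c), take all assignments to the query. □

By (a), marginalizing over $\mathrm{poly}(m/(\epsilon p\delta))$ variables ensures, with probability $1-\delta$, a ratio of at least $1-\epsilon$ whenever the MAP explanation has posterior probability at least $p$.

By (b), a budget of $N\ge(2m)^{C'}$ tables, for a suitable $C'$ depending also on $k$, gives expected loss $O(|\mathbf H|/\log N)$ with no assumption on $p$. It suffices to take $r=\lfloor\log_k(N/m)\rfloor$.

By (c), a constant number of relevant variables per query variable makes the expected loss per query variable as small as we like, even for adversarial evidence.

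### 4.2. Number of samples

High decisiveness is an assumption in [10]. For uniformly random parameters we can derive it.

**Corollary 13.** *Let the rows be independent and uniform on the simplex. Fix $\mathbf e$ and $\delta\in(0,1/2)$, and let $r\ge C_2(|\mathbf H|+\ln(m/\delta))$, where $C_2$ depends on $c$ and $k$. With probability at least $1-\delta$, the MAP explanation is unique and Algorithm 1 returns it for at least a fraction $1-\delta$ of all assignments $\mathbf i$. In that case it is also the most frugal explanation, and the decisiveness is at least $(1-\delta)^2$.*

*Proof.* We first exclude near-ties. Let $\mathbf h$ and $\mathbf h'$ give different values $v$ and $v'$ to a variable $V$. Each table has at most $R=c^k$ rows. Write $\Pr(\mathbf h,\mathbf e)=\sum_xa_xT_V(v\mid x)$, where the coefficients $a_x\ge0$ do not depend on $T_V$. Call row $x$ *heavy* if it contributes at least a fraction $1/R$ of this sum. Some row is always heavy.

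Fix $x$, and condition on all parameters except the proportion
$$u=\frac{T_V(v\mid x)}{T_V(v\mid x)+T_V(v'\mid x)},$$
which remains uniform on $[0,1]$. The function $f(u)=\ln(\Pr(\mathbf h,\mathbf e)/\Pr(\mathbf h',\mathbf e))$ is nondecreasing, and its derivative is at least $1/R$ wherever $x$ is heavy. Hence $\mathbb P(x\text{ is heavy and }|f|\le t)\le2tR$.

Take $t=\delta/(2R^2|\Omega(\mathbf H)|^2)$ and sum over all rows and pairs of explanations. With probability at least $1-\delta/2$, the posterior of $\mathbf h^*$ exceeds every other by at least $(1-e^{-t})/|\Omega(\mathbf H)|\ge t/(2|\Omega(\mathbf H)|)$.

Now apply Theorem 12(a) to each $\mathbf i$, with error $t/(4|\Omega(\mathbf H)|)$ and failure probability $\delta^2/2$. By Markov's inequality, with probability at least $1-\delta/2$ its conclusion holds for at least a fraction $1-\delta$ of the assignments. Given the gap, each of these yields $\mathbf h^*$. □

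### 4.3. Tractability

The cost of Algorithm 1 does not depend on the size of the network, but it can be exponential in the number of retained variables. For some graphs of unbounded treewidth it is polynomial.

**Corollary 14.** *Suppose that the graph is planar, with all query variables on the outer face, and fix $\mathbf e$. Using $\mathrm{poly}(m/(\epsilon\delta))$ arithmetic operations, one can compute, with probability at least $1-\delta$, both $\Pr(\mathbf e)$ within a factor $1\pm\epsilon$ and an explanation with posterior at least $\Pr(\mathbf h^*\mid\mathbf e)-\epsilon$.*

*Proof.* Apply Theorem 12(a) with error $\epsilon/2$. The variables at distance less than $r$ induce an $r$-outerplanar graph, which has treewidth at most $3r-1$ [3]. Adding to each bag the retained parents of its members shows that the moral graph has treewidth $O(kr)$. Marginals of $\Pr'$ can therefore be computed with $c^{O(kr)}\mathrm{poly}(mk^r)$ operations.

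Extend partial assignments to $\mathbf H$ one variable at a time, keeping those with posterior at least $\epsilon/2$ under $\Pr'$. At most $2/\epsilon$ survive at each stage. If a complete assignment survives, return the best one. Otherwise $\Pr(\mathbf h^*\mid\mathbf e)\le\epsilon$, and any explanation will do. □

### 4.4. Lower bounds

The logarithmic radius in Theorem 12(a) is necessary.

**Example 15.** Take $m$ disjoint binary chains of $r$ arcs each. Every non-root variable copies its parent with probability $(1+b)/2$, where $0<b<1$, and the tables are randomly relabeled. Let $\mathbf H$ consist of the ends of the chains, with no evidence. Clamping all roots to $0$, or all to $1$, gives two product distributions with opposite biases of size $b^r$. Their Hellinger affinity is $(1-b^{2r})^{m/2}$, so their total variation distance is at least $1-(1-b^{2r})^{m/2}$. Both can be within a small $\epsilon$ of the true distribution only if $r=\Omega(\log(m/\epsilon))$.

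The loss in Theorem 12(b) decays much more slowly than the error in the posterior. We now show that no algorithm avoids this. The reason is that an explanation can *undo* the random relabeling of about $|\mathbf H|$ variables. It can thereby switch on a reliable memory of depth $r$ and width about $|\mathbf H|/r$. The memory follows Taylor [20] and uses the expander codes of Sipser and Spielman [19].

We need the standard existence of lossless expanders [6, 19]. There are constants $D$ and $0<\rho\le1/50$ such that, for all large $\ell$, some bipartite graph has the following properties. It has $\ell$ left vertices of degree $D$ and at most $\ell/4$ right vertices, and every set $F$ of at most $\rho\ell$ left vertices has at least $\frac{15}{16}D|F|$ neighbors. By splitting right vertices we make their degrees at most $4D$. This leaves at most $\ell/2$ of them and preserves the expansion.

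Regard the right vertices as parity checks on $\mathbb F_2^\ell$. They define a linear code $\mathcal C$ with $|\mathcal C|\ge2^{\ell/2}$. Let $U(x)$ be obtained from $x$ by flipping every bit for which more than half of its checks are violated. Each bit of $U(x)$ depends on at most $4D^2$ bits of $x$, and
$$U(x+z)=U(x)+z\quad\text{for }z\in\mathcal C,\qquad|U(x)|\le|x|/2\quad\text{for }|x|\le\rho\ell/2,\tag{5}$$
where $|x|$ is the Hamming weight.

The first property holds because $x$ and $x+z$ violate the same checks. For the second, let $F\neq\varnothing$ be the support of $x$. By expansion, at most $D|F|/8$ edges lead from $F$ to checks with two or more neighbors in $F$. So at most $|F|/4$ bits of $F$ remain unflipped. Any set $F'$ of at most $|F|$ flipped bits outside $F$ satisfies
$$\tfrac{15}{16}D(|F|+|F'|)\le D|F|+\tfrac12D|F'|,$$
that is, $|F'|\le|F|/7$. Hence at most $|F|/7$ bits outside $F$ are flipped, which proves (5).

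We construct the network from a complete binary tree with levels $0$ (the root) to $r$ (the leaves). Each tree node $t$ carries a vector $X_t$ of $\ell$ binary variables. The explanation variables are uniformly distributed and have no parents. They are the *selectors* $B_0,\dots,B_{r-1}\in\{0,1\}$ and the bits of the *controls* $Q_0,\dots,Q_r\in\mathbb F_2^\ell$. A node $t$ at level $j<r$, with children $t0$ and $t1$, has
$$X_t=U(X_{tB_j})+Q_j+\text{noise},$$
where the noise flips each bit independently with probability $\rho/8$. One leaf $t^*$ is *special* and has $X_{t^*}=Q_r+\text{noise}$. The variables of the other leaves have the same parents, but uniform tables. The evidence is $X_{\text{root}}=0$.

Finally, we relabel at random as in Example 5, with $\eta=\rho/4$. This adds an independent uniform vector $\sigma_t$ to the equation for each $X_t$. Call the resulting fully random network $\mathcal B_{t^*}$. Its graph does not depend on $t^*$ and has in-degree at most $8D^2+2$. Moreover, $|\mathbf H|=r+(r+1)\ell$ and $|\mathbf E|=\ell$.

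**Theorem 16.** *There is an absolute constant $C_3$ such that the following holds for all $r\ge2$ and $\ell\ge C_3\ln r$. For every randomized algorithm that knows the graph and adaptively reads at most $N$ tables, there is a leaf $t^*$ such that on $\mathcal B_{t^*}$, with probability at least $1-(N+1)2^{-r}$, the explanation returned has loss at least $|\mathbf H|/(18r)$.*

*Proof.* All explanations have the same prior, so we compare the likelihoods $\Pr(\mathbf e\mid\mathbf h)$. The selectors in $\mathbf h$ determine a path from the root to a leaf. Only the vectors on this path affect the evidence.

Suppose that the selected leaf is not special. Its vector is uniform, so its distribution is invariant under translation by $\mathcal C$. By (5), applying $U$ preserves this invariance, and so does adding a constant or independent noise. The distribution at the root is therefore invariant too, and
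$$\Pr(\mathbf e\mid\mathbf h)\le1/|\mathcal C|\le2^{-\ell/2}.$$

Now select $t^*$, and let each control $Q_j$ equal $\sigma_t$ for the node $t$ at level $j$ of the path. This cancels the relabeling along the path. By Hoeffding's inequality, the noise has weight at most $\rho\ell/4$ at all levels, except with probability $(r+1)e^{-\rho^2\ell/32}\le1/2$. In that event, (5) shows inductively that every vector on the path has weight at most $\rho\ell/2$.

As $\rho\le1/50$, there are at most $2^{\ell/8}$ vectors of such weight. So the root takes some value $x$ with probability at least $2^{-\ell/8-1}\ge2^{-\ell/4}$. Adding $x$ to $Q_0$ gives an explanation with $\Pr(\mathbf e\mid\mathbf h)\ge2^{-\ell/4}$. Since $|\mathbf H|\le3r\ell$, every explanation that does not select $t^*$ has loss at least
$$(\ell/4)\ln2\ge|\mathbf H|/(18r).$$

It remains to show that $t^*$ is hard to find. Run the algorithm, stopping it after $N$ reads, on the network without a special leaf. It reads or selects at most $N+1$ leaves. An independent uniform $t^*$ avoids all of them with probability at least $1-(N+1)2^{-r}$. In that case the run on $\mathcal B_{t^*}$, with the same coins and relabeling, is identical and selects a wrong leaf. By averaging, the bound holds for some fixed $t^*$. □

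### 4.5. Discussion

Taking $r=\lceil\log_2(10(N+1))\rceil$ in Theorem 16 gives loss $\Omega(|\mathbf H|/\log N)$ with probability at least $0.9$. Consider relabeled networks with the in-degree and noise level of the construction. Together with Theorem 12(b), we find that the best worst-case expected loss attainable with $N$ tables is
$$\Theta\big(|\mathbf H|/\log N\big)\qquad\text{for}\qquad(2m)^{C'}\le N\le2^{|\mathbf H|/(C'\log|\mathbf H|)},$$
where $C'$ is a sufficiently large constant. In this range, no adaptive assessment of relevance improves the guarantee of a plain backward search by more than a constant factor.

Observations and hypotheses thus play different roles. For a fixed approximation ratio, the number of tables needed grows only polynomially with the number of observations. It can grow almost exponentially with the number of explanation variables, unless the best explanation has appreciable posterior probability.

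## 5. Conclusion

We have shown that the hypothesis behind Most Frugal Explanations holds on every graph of bounded in-degree, when the cardinalities are bounded and the parameters are random in the sense of Definition 3. Polynomially many variables in the size of the query determine the posterior up to small error, and one arbitrary assignment to the remaining variables suffices. For relabeled networks we also determined, up to constants and in the range given above, the optimal trade-off between the number of tables consulted and the quality of the explanation.

The results have limits. They concern clamping, and they do not make inference among the retained variables easy in general. The degree of the polynomial grows with the in-degree and as the noise decreases, and we have not tried to optimize it. The lower bound uses relabeled tables, so it remains open whether independent uniform rows allow a better trade-off. It is also open whether, for such rows, the number of relevant variables has a polynomial bound that is independent of the in-degree.

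## Appendix: Proof of Lemma 6

We first consider a single seed $W$, with mean $\pi$ and noise level $\eta$. We may assume that $\mathbb Eg=1$, so that $0\le g\le c$. Let $\eta_0=L^{-1/\alpha}$. By Jensen's inequality, $\mathbb E\eta\ge\eta_0$.

The identity
$$Sg=\eta\cdot1+\sum_y\big(W(y)-\eta\pi(y)\big)g(y)$$
expresses $Sg$ as a convex combination. Hence $Sg\ge\eta$, and every convex $\varphi\ge0$ with $\varphi(1)=0$ satisfies
$$\mathbb E\varphi(Sg)\le(1-\eta_0)\,\mathbb E\varphi(g).\tag{6}$$

*The forward inequality.* Choose $p=2\kappa\in(1,2)$ such that $(p-1)c^{p-2}\ge1-\eta_0$. On $(0,c]$ the second derivative of $x^p$ is at least $p(p-1)c^{p-2}$. Expanding at $1$ gives
$$\mathbb Eg^p\ge1+\tfrac12p(p-1)c^{p-2}\,\mathrm{Var}\,g.$$
By Bernoulli's inequality, and by (6) with $\varphi(x)=(x-1)^2$,
$$\|g\|_p^2\ge1+(1-\eta_0)\mathrm{Var}\,g\ge1+\mathrm{Var}\,Sg=\|Sg\|_2^2 .$$

*The reverse inequality.* For $0<|t|<1$, let $\varphi_t(x)=x-1-(x^t-1)/t$. This function and its derivative vanish at $1$, and $\varphi_t''(x)=(1-t)x^{t-2}>0$. It suffices to show that
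$$\mathbb E\varphi_{-s}(Sg)\le\mathbb E\varphi_s(g).\tag{7}$$
Indeed, (7) says that $\mathbb E(Sg)^{-s}+\mathbb Eg^s\le2$, which implies $\mathbb E(Sg)^{-s}\cdot\mathbb Eg^s\le1$.

Choose $\tau\in(0,1)$ such that $(\tau-1-\ln\tau)/c>(\ln L)/\alpha$. Then choose $0<s<\min\{\alpha,1\}$ so small that
$$(1-\eta_0)\frac{1+s}{1-s}\tau^{-2s}\le1\qquad\text{and}\qquad\frac{L^{s/\alpha}-1}s\le\frac{\varphi_s(\tau)}c .$$
This is possible because both inequalities are strict in the limit $s\to0$.

Suppose that $\min g\ge\tau$. Comparing second derivatives gives $\varphi_{-s}\le\frac{1+s}{1-s}\tau^{-2s}\varphi_s$ on $[\tau,\infty)$, so (7) follows from (6). If instead $\min g<\tau$, we use $Sg\ge\eta$ and the fact that $\varphi_s$ decreases on $[0,1]$:
$$\mathbb E\varphi_{-s}(Sg)=\frac{\mathbb E(Sg)^{-s}-1}s\le\frac{L^{s/\alpha}-1}s\le\frac{\varphi_s(\tau)}c\le\mathbb E\varphi_s(g).$$

*Several seeds.* Split the seeds into two groups for which the inequalities hold, with operators $S'$ and $S''$. Indicating in the subscript the variable over which a norm is taken, we have
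$$\|S''S'g\|_2\le\big\|\,\|S'g\|_{2\kappa,Y''}\big\|_{2,W'}\le\big\|\,\|S'g\|_{2,W'}\big\|_{2\kappa,Y''}\le\|g\|_{2\kappa},$$
where the middle step is Minkowski's inequality. Likewise,
$$\|S''S'g\|_{-s}\ge\big\|\,\|S'g\|_{s,Y''}\big\|_{-s,W'}\ge\big\|\,\|S'g\|_{-s,W'}\big\|_{s,Y''}\ge\|g\|_s,$$
where the middle step is the concavity of the harmonic mean, applied to $(S'g)^s$. Induction on the number of seeds completes the proof. □
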